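# RoPE Attention Can Be Trained in Truly Subquadratic Time up to the Orthogonal Vectors Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In its general form, Rotary Position Embedding (RoPE) attention places a matrix $W_{i-j}$ between the $i$-th query and the $j$-th key. Cao, Huo, Liang, Shi and Song gave an almost linear time bound for its gradient when the head dimension is $d=O(\log n)$ and the entries are bounded by $B=o(\sqrt{\log n})$. They left larger entries open. We compute the gradient to inverse-polynomial accuracy in time $n^{2-\Omega(1)}$ whenever
$$d\log(2+B^2/d)=O(\log n),$$
with an exponent that does not depend on $d$. Under the Orthogonal Vectors Hypothesis, this range is optimal for every $d=O(\log n)$. The main new step uses class field towers to write a product modulo one as a short sum of bounded products. For $B=O(\sqrt{\log n})$, we also handle dense position matrices of bounded spectral norm.

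## 1 Introduction

Large language models are built from attention layers [VSP+17], and many of them encode token order with RoPE [SAL+24]. On $n$ tokens, a direct forward or backward pass visits all $n^2$ query–key pairs. Alman and Song [AS25] formulated a general RoPE problem in which each offset $t$ has its own sparse matrix $W_t$. They solved its forward pass in time $n^{1+o(1)}$ for $d=O(\log n)$ and $B=o(\sqrt{\log n})$. The main theorem of [CHL+24] gives the same bound for the gradient.

The lower bounds in those papers use dimension $\Theta(\log n)$, so they do not rule out much larger entries in smaller dimension. The relevant parameter turns out to be the *load*
$$\Lambda(d,B):=d\log(2+B^2/d).$$
For large entries, a polynomial expansion of the exponential has $2^{\Omega(\Lambda)}$ terms. It therefore stops helping once the load is a large multiple of $\log n$. Range searching handles large entries for ordinary attention in fixed dimension [GHS+25, HC26]. However, it needs all queries to see the same keys, and its savings vanish as $d$ grows. This leads to the following question.

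> *For which pairs $(d,B)$ can the RoPE attention gradient be computed in truly subquadratic time?*

We answer it for all $d=O(\log n)$. Our contributions are as follows.

- We show that $\theta yz$ modulo one, for real $\theta$ and $b$-bit integers $y,z$, is a sum of $O(b)$ products of bounded functions of $\theta$, $y$ and $z$ (Lemma 4.3).
- We compute the gradient in time $n^{2-\Omega(1)}$ whenever $\Lambda=O(\log n)$. For $B=O(\sqrt{\log n})$, the sparsity of $W_t$ can be replaced by a spectral norm bound (Theorem 5.5).
- We show that $\Lambda=\omega(\log n)$ rules out truly subquadratic time under the Orthogonal Vectors Hypothesis (Theorem 6.2).

| Head dimension $d$ | Entries in [CHL+24] | Entries in Theorem 5.5 |
|---|---|---|
| $O(1)$ | $o(\sqrt{\log n})$ | $n^{O(1)}$ |
| $\log\log n$ | $o(\sqrt{\log n})$ | $n^{O(1/\log\log n)}$ |
| $\sqrt{\log n}$ | $o(\sqrt{\log n})$ | $2^{O(\sqrt{\log n})}$ |
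| $\Theta(\log n)$ | $o(\sqrt{\log n})$ | $O(\sqrt{\log n})$ |

On the earlier range, our running time remains $n^{1+o(1)}$. On the enlarged range, the saving in the exponent is a very small constant, and we make no claim of practicality.

**Roadmap.** Section 2 reviews earlier work. Section 3 defines the problem and reduces the gradient to softmax averages. Section 4 proves the linearization lemma. Section 5 gives the algorithm, and Section 6 states the lower bound. Section 7 concludes. The appendices contain two deferred proofs.

## 2 Related Work

**Rotary Position Embedding.** The rotations of [SAL+24] can be absorbed into the queries and keys. General matrices $W_t$ cannot, and [AS25] handles them by combining polynomial approximation with the Fast Fourier Transform (FFT). We use that combination as a subroutine. We do not use the low-rank approximation of the softmax matrix asserted in [CHL+24], since for general $W_t$ it need not exist.

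**Fast Attention and Gradient Computation.** Ordinary attention with bounded entries is treated in [AS23, AS24]. For fixed $d$ and large entries, Gupta, Huang, Saha, Xu and Ye [GHS+25] obtain time $\widetilde O(n^{2-1/d})$, which Huang and Chen [HC26] improve. From [GHS+25] we take two ideas: reducing the gradient to forward computations, and expanding the exponential only near the top score. Correcting a sampled estimate with a low-degree polynomial goes back to Alman and Williams [AW15].

**Fine-Grained Complexity.** Alman and Vassilevska Williams [AV26] recently refuted the 3SUM and APSP hypotheses. We use the subsequent triangle listing algorithm of Bringmann and Gorbachev [BG26]. A refutation of the Exponential Time Hypothesis, and hence of SETH, has also been announced [Ope26b]. We therefore prove hardness directly from Orthogonal Vectors, building on Chen [Che20] and on Saha, Xu and Ye [SXY26].

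**Number Fields in Computation.** Our linearization is an arithmetic analogue of the Chudnovsky multiplication method [CC88] and is related to number field codes [Len86]. Class field towers with prescribed split primes are a known tool [HMR21]. They appear in the disproof of the unit distance conjecture [Ope26a] and in the lower bounds of [SXY26]. Here they yield an algorithm.

## 3 Preliminaries on RoPE Attention

Section 3.1 fixes notation, and Section 3.2 states the problem. Section 3.3 reformulates the gradient. Section 3.4 explains how to list token pairs.

### 3.1 Notation

We write $[n]=\{0,\dots,n-1\}$, and $\log$ has base two. The largest absolute entry is $\|\cdot\|_\infty$, the Euclidean or spectral norm is $\|\cdot\|$, and $\circ$ is the entrywise product. The notation $\widetilde O$ hides powers of $\log n$. We assume throughout that $n$ is sufficiently large.

Inputs are fixed-point numbers with $O(\log n)$ bits. Subroutines work with rationals whose numerators and common denominators have polylogarithmically many bits. Exponentials are evaluated to enough bits, again polylogarithmically many, that their rounding errors are negligible.

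Let $T_k(z)=\sum_{l<k}z^l/l!$. For every complex $z$,
$$|e^z-T_k(z)|\le e^{|z|}(e|z|/k)^k. \tag{1}$$

### 3.2 Problem Definition

**Definition 3.1** (RoPE attention gradient, $\mathsf{ARAttLGC}(n,d,B,\epsilon)$, following [CHL+24]). The input consists of $A_1,A_2,A_3,E\in\mathbb R^{n\times d}$ and of $d\times d$ matrices $X_1,X_2,Y$ and $W_t$ for $|t|<n$. The matrices $Q=A_1X_1$, $K=A_2X_2$ and $V=A_3Y$ have entries bounded by $B$ in absolute value. For $\mathsf X\in\mathbb R^{d^2\times d^2}$, define the scores
$$\sigma_{ij}=\frac1d\sum_{a,b,a',b'}(A_1)_{ia}(A_2)_{jb}\,\mathsf X_{(a,b),(a',b')}\,(W_{i-j})_{a'b'}.$$
Let $P_{ij}=e^{\sigma_{ij}}/\sum_{j'}e^{\sigma_{ij'}}$ and $\mathsf{Loss}(\mathsf X)=\frac12\|PV-E\|_F^2$. The task is to output $\nabla\mathsf{Loss}$ at $\mathsf X=X_1\otimes X_2$ with entrywise error at most $\epsilon$.

At that point, $\sigma_{ij}=Q_{i,*}W_{i-j}K_{j,*}^\top/d$. We call the family $(W_t)$ *$C$-sparse* if $\|W_t\|_\infty\le1$ and all $W_t$ are supported on one set $S$ with $|S|\le Cd$. Both [AS25] and [CHL+24] assume this for a constant $C$.

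### 3.3 Reformulation of the Gradient

**Definition 3.2** (Averaging problem). Write $\mathrm{Av}_i[f]=\sum_jP_{ij}f_{ij}$. Given numbers $u_j,w_t\in[-1,1]$, the task is to approximate $\mathrm{Av}_i[u_jw_{i-j}]$ for every $i\in[n]$.

**Lemma 3.3** (Gradient from averages). *Let $d=O(\log n)$. Computing the gradient and $PV$ to inverse-polynomial accuracy reduces, in time $\widetilde O(n)$, to $O(d^4)$ averaging problems with the same scores and inverse-polynomial accuracy.*

*Proof.* If the scores move in direction $h$, the derivative of $\mathrm{Av}_i[g]$ is $\mathrm{Av}_i[gh]-\mathrm{Av}_i[g]\mathrm{Av}_i[h]$. With $f_{ij}=(A_2)_{jb}(W_{i-j})_{a'b'}$, the chain rule gives
$$\frac{\partial\,\mathsf{Loss}}{\partial\mathsf X_{(a,b),(a',b')}}=\frac1d\sum_{i,l}(A_1)_{ia}\big(\mathrm{Av}_i[V_{jl}]-E_{il}\big)\big(\mathrm{Av}_i[V_{jl}f_{ij}]-\mathrm{Av}_i[V_{jl}]\,\mathrm{Av}_i[f_{ij}]\big). \tag{2}$$
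After rescaling, each average has the form in Definition 3.2. All quantities are bounded by $n^{O(1)}$, so errors grow by at most a polynomial factor. Finally, $(PV)_{il}=\mathrm{Av}_i[V_{jl}]$. ∎

### 3.4 Listing Token Pairs

**Lemma 3.4** (Theorem 1.3 in [BG26]). *The $T$ triangles of an $N$-vertex graph can be listed deterministically in time $\widetilde O(N^{2.9994}+T)$.*

We use the standard splitting of a convolution into matrix products (see [BCD+14]). Put $N=\lfloor\sqrt n\rfloor$ and $\delta_0=0.0003$. For an integer $|h|<N$, *slab* $h$ consists of the triples $(x,y,z)\in[N]^3$ with $x+h\in[N]$. Such a triple represents
$$i=Nx+z,\qquad j=N(x+h)+y,\qquad i-j=z-y-Nh. \tag{3}$$
Thus $i$ depends only on $(x,z)$, $j$ only on $(x,y)$, and $i-j$ only on $(y,z)$. Every pair in $[N^2]^2$ is represented exactly once. The other $O(n^{3/2})$ pairs are always handled directly.

**Lemma 3.5** (Listing by colors). *Let $\chi,\chi':[n]\to[R]$ be given, and let $\Pi$ be a predicate computable in time $\widetilde O(1)$. The $T$ pairs satisfying $\Pi(\chi(i),\chi'(j),i-j)$ can be listed in time $\widetilde O(R^2n^{2-\delta_0}+T)$.*

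*Proof.* For each slab and each pair of colors $(p,q)$, build a tripartite graph. Join $x$ to $z$ if $\chi(i)=p$. Join $x$ to $y$ if $\chi'(j)=q$. Join $y$ to $z$ if $\Pi(p,q,i-j)$ holds. The triangles of these $O(R^2N)$ graphs correspond bijectively to the wanted pairs in $[N^2]^2$. Apply Lemma 3.4. ∎

## 4 Linearize Products Modulo One

Expanding two $b$-bit integers $y,z$ in binary writes $\theta yz$ modulo one as a sum of $b^2$ bounded products. Our algorithm needs $O(b)$. Section 4.1 achieves this for prime denominators. Section 4.2 makes the construction general and efficient.

### 4.1 Prime Denominators

We embed a totally real field $F$ of degree $\nu$ in $\mathbb R^\nu$ through its real embeddings. Multiplication is then coordinatewise, and the trace is the sum of the coordinates. Let $\mathcal O$ be the ring of integers and $\mathcal O^\vee$ its dual lattice. The *covering radius* of a lattice is the largest $\ell_\infty$ distance from a point of $\mathbb R^\nu$ to it.

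**Lemma 4.1** (Number fields with small representatives). *There is an absolute integer $C_0$ with the following property. For every prime $p$, there are a totally real field of degree $\nu\le2\log p$ and a ring homomorphism $\pi:\mathcal O\to\mathbb F_p$ such that $\ker\pi$ and $\mathcal O^\vee$ both have covering radius at most $C_0$.*

*Proof.* See Appendix A. ∎

A *scheme* of length $\ell$ for $p$ is a pair of maps $\alpha,\beta:[p]\to[-1,1]^\ell$ satisfying
$$\frac{xyz}{p}\equiv\sum_{r=1}^{\ell}\alpha_r(x)\beta_r(y)\beta_r(z)\pmod 1\qquad\text{for all }x,y,z\in[p].$$

**Lemma 4.2** (Short schemes). *Every prime $p$ has a scheme of length at most $2C_0^3\log p$.*

*Proof.* Take the field of Lemma 4.1. The map $\xi\mapsto\pi(\xi)/p$ is an additive homomorphism $\mathcal O\to\mathbb Q/\mathbb Z$. Lift its values on an integral basis to $\mathbb Q$. Since the trace form is nondegenerate, there is $\tau\in F$ with $\mathrm{Tr}(\tau\xi)\equiv\pi(\xi)/p\pmod1$ for all $\xi\in\mathcal O$.

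Choose $\tau_x\in x\tau+\mathcal O^\vee$ and $\xi_y\in y+\ker\pi$ with all coordinates in $[-C_0,C_0]$. Since $\xi_y\xi_z\in\mathcal O$,
$$\sum_{r=1}^\nu(\tau_x)_r(\xi_y)_r(\xi_z)_r=\mathrm{Tr}(\tau_x\xi_y\xi_z)\equiv x\,\mathrm{Tr}(\tau\xi_y\xi_z)\equiv\frac{xyz}{p}\pmod1.$$
Divide each vector by $C_0$, and repeat each coordinate $C_0^3$ times. ∎

### 4.2 Efficient Linearization

**Lemma 4.3** (Linearization). *There is an absolute constant $C_1$ with the following property. For every integer $2\le H\le n^{O(1)}$, there are $\ell\le C_1\log H$ and maps $\alpha:\mathbb R\to[-1,1]^\ell$ and $\beta:\{-H,\dots,H\}\to[-1,1]^\ell$ such that*
$$\theta yz\equiv\sum_{r=1}^\ell\alpha_r(\theta)\beta_r(y)\beta_r(z)\pmod1.$$
*After $n^{o(1)}$ preprocessing time, both maps can be evaluated at $O(\log n)$-bit rational arguments, to any fixed inverse-polynomial accuracy, in time $\widetilde O(1)$.*

*Proof.* We first reduce the identity to schemes for primes of size $O(\log H)$. Let $M$ be the smallest product of an initial segment of the primes with $M\ge H^2$. By Chebyshev's bounds, its prime factors are $O(\log H)$, and $\log M=O(\log H)$.

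Write $\theta=x/M+\theta'$ with $x\in\mathbb Z$ and $0\le\theta'<1/M$. By the Chinese remainder theorem, $x/M\equiv\sum_{p\mid M}x_p/p\pmod1$ for some $x_p\in[p]$. Hence
$$\theta yz\equiv(\theta'H^2)\cdot\frac yH\cdot\frac zH+\sum_{p\mid M}\frac{x_p\,(y\bmod p)(z\bmod p)}{p}\pmod1. \tag{4}$$
The first term is a single bounded product. Given schemes of length $O(\log p)$ for all $p\mid M$, the total length is $O(\log H)$.

These primes are $O(\log n)$. To obtain a scheme for one of them, apply (4) again with $H=p$ and $\theta=x/p$. This loses one more absolute constant factor. It leaves only primes $p=O(\log\log n)$.

For such a prime, the schemes of length $\ell=\lfloor2C_0^3\log p\rfloor$ form a semialgebraic subset of $[-1,1]^{2p\ell}$. Indeed, each of the $p^3$ congruences is a disjunction of $O(\ell)$ cubic equations. The set is nonempty by Lemma 4.2. Renegar's algorithm [Ren92] approximates a point of a nonempty bounded semialgebraic set to $\lambda$ bits in time $2^{\mathrm{poly}(s)}\mathrm{poly}(\lambda)$, where $s$ is the length of its quantifier-free description. Here $s=\mathrm{poly}(\log\log n)$, so the time is $n^{o(1)}$. We store these tables, clipped to $[-1,1]$, and evaluate the maps using (4). ∎

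The algorithm never constructs a number field. The fields only guarantee that this small search succeeds.

## 5 Compute RoPE Attention Gradient in Truly Subquadratic Time

Section 5.1 outlines the method. Section 5.2 treats complex scores of logarithmic size. Sections 5.3 and 5.4 treat large scores with many and with few terms. Section 5.5 proves the main result.

### 5.1 Technique Overview

Sparse position matrices give *$(m,H)$-scores*, meaning scores of the form
$$\sigma_{ij}=H\sum_{s=1}^m a_{i,s}\,b_{j,s}\,c_{i-j,s},\qquad a_{i,s},b_{j,s},c_{t,s}\in[-1,1], \tag{5}$$
where $H\ge2$ is a power of two. The load condition becomes $m\log H=O(\log n)$.

When $H$ is constant, a small random fraction of the coordinates predicts almost every score well. We expand around the prediction, sum by FFT, and list the mispredicted pairs. When $m$ is constant, geometric sampling isolates the scores near the maximum. The savings of the first method vanish as $H$ grows, and those of the second vanish as $m$ grows.

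Lemma 4.3 covers the whole range between them. We group the keys by rounded score and take a Fourier transform in that score. Each Fourier coefficient becomes an instance with *bounded* entries and dimension $O(m\log H)=O(\log n)$. There are only $\widetilde O(n^{O(1/m)})$ coefficients, which is affordable once $m$ exceeds a constant.

### 5.2 Approximate Sums with Bounded Complex Scores

**Lemma 5.1** (Bounded scores). *For every $C\ge1$ there is $\delta>0$ with the following property. Let $D\le C\log n$, let $a_i,b_j\in[-1,1]^D$, and let $\Theta_t\in\mathbb C^{D\times D}$ satisfy $\|\Theta_t\|\le C$. For $u_j,w_t\in[-1,1]$, all $n$ sums*
$$\sum_j\exp(a_i^\top\Theta_{i-j}b_j)\,u_jw_{i-j}$$
*can be computed within $n^{-C}$ in expected time $O(n^{2-\delta})$.*

*Proof.* We may take $C$ to be an integer and pad to $D=\lceil C\log n\rceil$. Choose rational constants in the following order.

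1. Choose $\kappa>0$ so small that $k=\lceil\kappa D\rceil$ satisfies $\binom{D+k}{k}\le n^{1/20}$.
2. Choose $0<\eta<1/4$ so small that $e^{(C+1)D}(2e\eta/\kappa)^{\kappa D}\le n^{-C-2}$.
3. Choose an integer $L$ so large that $R:=(5C/\eta)^{2D/L}\le n^{\delta_0/8}$.

**Step 1: Predict the scores.** Put $s_{ij}=a_i^\top\Theta_{i-j}b_j$, so $|s_{ij}|\le CD$. Round the entries of $a_i$ and $b_j$ toward zero to multiples of $\eta/(2C)$, obtaining $\bar a_i$ and $\bar b_j$. Then $\bar s_{ij}=\bar a_i^\top\Theta_{i-j}\bar b_j$ is within $\eta D$ of $s_{ij}$.

Assign each coordinate independently and uniformly to one of the parts $I_1,\dots,I_L$. Independently draw a second such partition $J_1,\dots,J_L$. Repeat until all parts have size at most $2D/L$. A trial succeeds with probability at least $1/2$, so this conditioning at most doubles the probabilities below.

Let $a_i^p$ equal $L\bar a_i$ on $I_p$ and zero elsewhere. Define $b_j^q$ from $\bar b_j$ and $J_q$ in the same way. For fixed $p$ and $q$, each of these vectors takes at most $R$ values. The $L^2$ numbers
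$$s^{pq}_{ij}=(a_i^p)^\top\Theta_{i-j}b_j^q$$
have mean exactly $\bar s_{ij}$. *Flag* the pair $(i,j)$ if $|s_{ij}^{pq}-s_{ij}^{11}|>\eta D$ for some $p,q$. Every unflagged pair satisfies
$$|s_{ij}-s^{11}_{ij}|\le2\eta D. \tag{6}$$

**Step 2: List the flagged pairs.** Fix a pair and drop its subscripts. We have
$$s^{pq}-\bar s=(a^p-\bar a)^\top\Theta\bar b+(a^p)^\top\Theta(b^q-\bar b).$$
The first term is a sum of independent mean-zero variables, one per coordinate. Their squared ranges sum to at most $L^2\|\Theta\bar b\|^2\le L^2C^2D$. Conditioned on the first partition, the same holds for the second term, with the bound $L^2\|\Theta^\top a^p\|^2\le L^4C^2D$.

Hoeffding's inequality, applied to the real and imaginary parts of both terms, gives
$$\Pr\big[|s^{pq}-\bar s|>\eta D/2\big]\le8\exp\!\Big(-\frac{\eta^2D}{32L^4C^2}\Big)=n^{-\Omega(1)}.$$
So the expected number of flagged pairs is $n^{2-\Omega(1)}$. For each $p,q$, apply Lemma 3.5 with the colors $(a_i^1,a_i^p)$ and $(b_j^1,b_j^q)$. Since $R^4\le n^{\delta_0/2}$, this lists all flagged pairs in expected time $n^{2-\Omega(1)}$. Remove duplicates.

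**Step 3: Sum the approximation.** Define
$$F_{ij}=e^{s_{ij}^{11}}\,T_k(s_{ij}-s_{ij}^{11}).$$
By (1), (6) and the choice of $\eta$, we have $|F_{ij}-e^{s_{ij}}|\le n^{-C-2}$ on unflagged pairs.

Fix the values of $a_i^1$, $b_j^1$ and $t=i-j$. Then $F_{ij}$ is a polynomial of degree less than $k$ in each of $a_i$ and $b_j$. It has at most $n^{1/10}$ coefficients, and Horner's rule computes them in time $\widetilde O(n^{1/10})$.

For each pair of values $(a^1,b^1)$ and each monomial, the contribution to $\sum_jF_{ij}u_jw_{i-j}$ is a function of $i$ times a convolution. Hence the FFT computes all these sums in time $\widetilde O(R^2n^{11/10})$. Finally, add $(e^{s_{ij}}-F_{ij})u_jw_{i-j}$ for every flagged pair. ∎

### 5.3 Approximate Averages with Many Terms

**Lemma 5.2** (Many terms). *For every $C\ge1$ there are $m_0$ and $\delta>0$ with the following property. For $(m,H)$-scores with $m\ge m_0$ and $m\log H\le C\log n$, the averaging problem can be solved within $n^{-C}$ in expected time $O(n^{2-\delta})$.*

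*Proof.* **Step 1: Round.** Let $\bar a,\bar b,\bar c$ be $Ha,Hb,Hc$ rounded toward zero to integers. Put $\bar\sigma_{ij}=\sum_s\bar a_{i,s}\bar b_{j,s}\bar c_{i-j,s}$. For each term,
$$Habc-\frac{\bar a\bar b\bar c}{H^2}=(Ha-\bar a)\,b\,c+\frac{\bar a}H\,(Hb-\bar b)\,c+\frac{\bar a}H\,\frac{\bar b}H\,(Hc-\bar c).$$
Thus $\sigma_{ij}=\bar\sigma_{ij}/H^2+\rho_{ij}$, where $\rho_{ij}$ is a sum of $3m$ products. The three factors of each product depend on $i$, $j$ and $i-j$ respectively, and they lie in $[-1,1]$. In particular, $n^{-5C}\le e^{\rho_{ij}}\le n^{5C}$.

The integer $\bar\sigma_{ij}$ lies in an interval containing $M=2mH^3+1$ integers. For each integer $v$ in this interval, define
$$Z_i(v)=\sum_{j:\ \bar\sigma_{ij}=v}e^{\rho_{ij}}u_jw_{i-j}.$$

**Step 2: Linearize the Fourier coefficients.** For $k\in[M]$, the $k$-th Fourier coefficient of $Z_i$ is
$$\widehat Z_i(k)=\sum_j\exp\!\big(\rho_{ij}+2\pi\mathrm i\,k\bar\sigma_{ij}/M\big)u_jw_{i-j}.$$
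Apply Lemma 4.3 to each term of $k\bar\sigma_{ij}/M$, with $\theta=k\bar c_{i-j,s}/M$, $y=\bar a_{i,s}$ and $z=\bar b_{j,s}$. Modulo $2\pi\mathrm i$, the exponent takes the form required by Lemma 5.1. The matrices $\Theta_t$ are diagonal with norm at most $2\pi$, and the dimension is at most
$$3m+C_1m\log H\le(3+C_1)C\log n.$$

Apply Lemma 5.1 with the constant $(21+C_1)C$. Evaluate the maps of Lemma 4.3 accurately enough that the total error in $\widehat Z_i(k)$ is at most $n^{-20C}$. For each $k$, this takes expected time $O(n^{2-\delta_1})$, where $\delta_1\in(0,1)$ depends only on $C$. Fourier inversion gives every $Z_i(v)$ within $n^{-20C}$. In the same way, compute the values $Z_i^1(v)$ for $u=w=1$.

**Step 3: Normalize.** Each $Z_i^1(v)$ is either zero or at least $n^{-5C}$. We can therefore identify $v_i=\max_j\bar\sigma_{ij}$ exactly. Now
$$\mathrm{Av}_i[u_jw_{i-j}]=\frac{\sum_{v\le v_i}e^{(v-v_i)/H^2}Z_i(v)}{\sum_{v\le v_i}e^{(v-v_i)/H^2}Z^1_i(v)}.$$
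All weights are at most one, so both sums are known within $Mn^{-20C}\le n^{-16C}$. The denominator is at least $n^{-5C}$, and the ratio lies in $[-1,1]$. The error in the ratio is therefore below $n^{-C}$.

The total expected time is $\widetilde O(Mn^{2-\delta_1}+nM^2)$, and $M=\widetilde O(n^{3C/m})$. Take $m_0=\lceil12C/\delta_1\rceil$ and $\delta=\delta_1/2$. ∎

### 5.4 Approximate Averages with Few Terms

We use a form of the sampling method for point location [Cla87, Mei93]. Fix a constant $k\ge2$ and vectors $p_y\in\mathbb R^k$ for $y\in[N]$. Sample $r$ indices independently and uniformly, where $r$ is large compared with $k$. We need the following terms.

- The *frame* is the list of the $r$ sampled vectors followed by the $k$ standard basis vectors.
- A *ray* consists of a sign and $k-1$ positions in the frame. It denotes the vector $v$ for which $\langle v,p\rangle$ is that sign times the determinant of these $k-1$ vectors and $p$. There are $O(r^{k-1})$ rays.
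- A *label* is a set of at most $k$ rays. There are $r^{O(1)}$ labels.
- An index $y$ *crosses* a label if $\langle v,p_y\rangle$ is positive for one of its rays and negative for another. Otherwise, the label *predicts* the common sign of the nonzero values, or zero if there are none.

**Lemma 5.3** (Sign prediction). *For every $f\in\mathbb R^k$, one can find in time $\widetilde O(r^{O(1)})$ a label that correctly predicts $\operatorname{sgn}\langle f,p_y\rangle$ for every $y$ not crossing it. The maximum over $f$ of the number of crossing indices has expectation $O(N\log r/r)$.*

*Proof.* For each frame vector $p$, choose $\varepsilon_p\in\{\pm1\}$ with $\varepsilon_p\langle f,p\rangle\ge0$. The cone $\{v:\varepsilon_p\langle v,p\rangle\ge0\text{ for all frame vectors }p\}$ contains $f$. It is pointed, since it lies in an orthant.

By Carathéodory's theorem, $f$ is a combination, with strictly positive coefficients, of at most $k$ linearly independent extreme rays. Each extreme ray is orthogonal to $k-1$ independent frame vectors, so it is generated by a ray in our sense. These rays form a label that no sampled index crosses. Its predictions are correct because the coefficients are positive. Exhaustive search finds such a label.

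For the second claim, fix a label and condition on the at most $k^2$ samples that it uses. If more than $\phi N$ indices cross it, the other samples miss all of them with probability at most $e^{-\phi(r-k^2)}$. For a suitable $\phi=O(\log r/r)$, the union bound over all labels is at most $1/r$. The expectation is thus at most $\phi N+N/r$. ∎

**Lemma 5.4** (Few terms). *For all constants $m,C\ge1$ there is $\delta>0$ with the following property. For $(m,H)$-scores with $H\le n^C$, the averaging problem can be solved within $n^{-C}$ in expected time $O(n^{2-\delta})$.*

*Proof.* Put $k=m+1$ and $\Gamma=\lceil(C+2)\log n\rceil$. Let $r=\lceil n^\varepsilon\rceil$ for a small constant $\varepsilon>0$. Work in one slab, using the indices in (3).

**Step 1: Assign types to rows.** For each $(x,z)$, consider the vectors
$$p_y=(b_j\circ c_{i-j},\,1)\in\mathbb R^k,\qquad y\in[N].$$
Draw one sample of $r$ indices $y$, shared by all $(x,z)$. Let $\mu=\mu(x,z)$ be the largest sampled score. Set $f_1=(Ha_i,-\mu)$ and $f_2=(Ha_i,\Gamma-\mu)$, so that
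$$\langle f_1,p_y\rangle=\sigma_{ij}-\mu,\qquad\langle f_2,p_y\rangle=\sigma_{ij}-\mu+\Gamma.$$
The *type* $\tau(x,z)$ is the pair of labels that Lemma 5.3 gives for $f_1$ and $f_2$. Labels refer only to positions in the frame, so there are $r^{O(1)}$ types in total.

**Step 2: Separate $x$ from $z$.** Fix a ray $v$ and an index $y$. Every entry of the determinant $\langle v,p_y\rangle$ is a function of $x$ times a function of $z$. The Leibniz formula therefore gives explicit vectors in $\mathbb R^{k!}$ with
$$\langle v,p_y\rangle=\langle\phi_{v,y}(x),\psi_{v,y}(z)\rangle.$$
Apply Lemma 5.3 to the vectors $\psi_{v,y}(z)$, $z\in[N]$, with a fresh sample of size $r^k$. This assigns a *secondary label* to each $\phi_{v,y}(x)$. For a type $\tau$, let $\chi_\tau(x,y)$ be the tuple of secondary labels over the at most $2k$ rays of $\tau$. It takes $r^{O(1)}$ values.

Consider a triple with $\tau=\tau(x,z)$ and $\chi=\chi_\tau(x,y)$. If $z$ crosses a label in $\chi$, call the triple *exceptional*. Otherwise, we know the sign of $\langle v,p_y\rangle$ for every ray of $\tau$. If $y$ crosses either label of $\tau$, again call the triple exceptional. In the remaining case, we know the signs of $\langle f_1,p_y\rangle$ and $\langle f_2,p_y\rangle$. Call the triple

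- *exceptional* if $\sigma_{ij}>\mu$;
- *regular* if $\mu-\Gamma\le\sigma_{ij}\le\mu$;
- *negligible* if $\sigma_{ij}<\mu-\Gamma$.

This status is computable in time $\widetilde O(1)$ from $(\tau,\chi,y,z)$ alone.

**Step 3: List the exceptional triples.** Summed over all rays, secondary crossings account for $O(r^{k-1})\cdot\widetilde O(N^3/r^k)$ triples in expectation. Crossings of $\tau$ account for $\widetilde O(N^3/r)$. For each $(x,z)$, the expected number of scores above the sample maximum is at most $N/(r+1)$. So there are $\widetilde O(N^3/r)$ exceptional triples in expectation.

For each $(\tau,\chi)$, build a tripartite graph. Join $x$ to $z$ if $\tau(x,z)=\tau$. Join $x$ to $y$ if $\chi_\tau(x,y)=\chi$. Join $y$ to $z$ if $(\tau,\chi,y,z)$ has exceptional status. The triangles of these graphs are the exceptional triples, each appearing once. Lemma 3.4 lists them in expected time $\widetilde O(r^{O(1)}N^{2.9994}+N^3/r)$.

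**Step 4: Sum the regular triples.** By (1), $T_{10\Gamma}(\langle f_1,p_y\rangle)$ is within $e^{-\Gamma}$ of $e^{\sigma_{ij}-\mu}$ on regular triples. It therefore suffices to compute, for each $(x,z)$, the moments
$$\sum_{y\text{ regular}}(b_j^{\gamma}u_j)(c_{i-j}^{\gamma}w_{i-j})$$
for the polylogarithmically many multi-indices $\gamma\in\mathbb N^m$ with $|\gamma|<10\Gamma$.

For each $(\tau,\chi,\gamma)$, multiply the two matrices
$$\Big(\mathbf 1[\chi_\tau(x,y)=\chi]\,b_j^\gamma u_j\Big)_{x,y}\quad\text{and}\quad\Big(\mathbf 1[(\tau,\chi,y,z)\text{ is regular}]\,c_{i-j}^\gamma w_{i-j}\Big)_{y,z}.$$
Sum over $\chi$, and read entry $(x,z)$ from the result for $\tau=\tau(x,z)$. With Strassen's algorithm, this costs $\widetilde O(r^{O(1)}N^{2.81})$.

**Step 5: Combine the slabs.** For a row $i$, the largest of its values $\mu$ and its explicitly handled scores is $\mu_i^*=\max_j\sigma_{ij}$. Scale each regular sum by $e^{\mu-\mu_i^*}\le1$, add the explicit terms, and drop the negligible ones. This gives $\sum_je^{\sigma_{ij}-\mu_i^*}u_jw_{i-j}$ within $ne^{-\Gamma}\le n^{-C-1}$. The denominator, obtained with $u=w=1$, is at least one. So the ratio has error at most $n^{-C}$.

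Over all slabs, the expected time is $\widetilde O(r^{O(1)}n^{2-\delta_0}+n^2/r)$. The exponent of $r$ depends only on $m$, so a small enough $\varepsilon$ proves the claim. ∎

### 5.5 Fast Computation in Truly Subquadratic Time

**Theorem 5.5** (Main result). *For every $C\ge1$ there is $\delta>0$ with the following property. Suppose that the input entries have at most $C\log n$ bits and that one of these conditions holds.*

*(a) The family $(W_t)$ is $C$-sparse, and $d\log(2+B^2/d)\le C\log n$.*

*(b) The $W_t$ are arbitrary matrices with $\|W_t\|\le1$, and both $d$ and $B^2$ are at most $C\log n$.*

*Then a randomized algorithm, which is always correct, solves $\mathsf{ARAttLGC}(n,d,B,n^{-C})$ in expected time $O(n^{2-\delta})$. It also computes the forward output $PV$ to the same accuracy. If in addition $B=o(\sqrt{\log n})$, deterministic time $n^{1+o(1)}$ suffices.*

*Proof.* In both cases $d\le C\log n$. By Lemma 3.3, it suffices to solve polylogarithmically many averaging problems, with an accuracy exponent that depends only on $C$. After enlarging $C$, we may assume that $B\ge1$ is a power of two.

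In case (a), let $m=|S|$, and let $H$ be the least power of two that is at least $\max\{2,B^2/d\}$. For $s=(p,q)\in S$, set
$$a_{i,s}=Q_{ip}/B,\qquad b_{j,s}=K_{jq}/B,\qquad c_{t,s}=\frac{B^2}{dH}(W_t)_{pq}.$$
The scores then have the form (5), with $m\log H\le2C^2\log n$. If $m\ge m_0$, apply Lemma 5.2. Otherwise, apply Lemma 5.4. Since $m_0$ depends only on $C$, only finitely many values of $\delta$ occur, and we take the smallest.

In case (b), let $g=\lceil(\log n)/d\rceil$. Let $a_i$ consist of $g$ copies of $Q_{i,*}/B$, and let $b_j$ consist of $g$ copies of $K_{j,*}/B$. Put $\Theta_t=\frac{B^2}{gd}I_g\otimes W_t$. Then $\sigma_{ij}=a_i^\top\Theta_{i-j}b_j$, the dimension is $O(\log n)$, and $\|\Theta_t\|\le C$. Every softmax denominator is at least $e^{-B^2}=n^{-O(1)}$. So Lemma 5.1, with a large enough constant, gives the required averages.

Finally, suppose that $B=o(\sqrt{\log n})$. In either case $|\sigma_{ij}|=o(\log n)$, so by (1) some degree $k=o(\log n)$ approximates every exponential well enough. As in [AS25], expand $T_k(\sigma_{ij})$ and sum by FFT. There are at most $\binom{d+k}{k}^2=n^{o(1)}$ monomials in $Q_{i,*}$ and $K_{j,*}$, and each needs one convolution. ∎

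The hypotheses of [CHL+24] imply (a), because $\Lambda(d,B)\le d+B^2$. Theorem 5.5 therefore contains their main theorem.

## 6 Hardness

We now show that the load condition in Theorem 5.5(a) cannot be relaxed.

**Hypothesis 6.1** (Orthogonal Vectors Hypothesis, OVH). For every $q>0$ there is $c$ such that no randomized $O(n^{2-q})$-time algorithm decides, given two sets of $n$ vectors in $\{0,1\}^{c\log n}$, whether a vector of the first is orthogonal to a vector of the second.

**Theorem 6.2** (Lower bound). *Assume OVH. Let $d=O(\log n)$ and $B\le n^{O(1)}$ be computable in time $n^{o(1)}$, and suppose that $\Lambda(d,B)=\omega(\log n)$. Then for no $q>0$ can $\mathsf{ARAttLGC}(n,d,B,n^{-60})$ be solved in time $O(n^{2-q})$, even when every $W_t$ is the identity.*

*Proof.* See Appendix B. ∎

## 7 Conclusion

Under OVH, for $d=O(\log n)$ and sparse position matrices, the threshold for truly subquadratic RoPE gradient computation is $d\log(2+B^2/d)=\Theta(\log n)$. Number fields let us exchange entry size for dimension with only a constant loss, which makes the exponent independent of $d$.

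We have not obtained a good dependence of $\delta$ on $C$. We also leave open the case $d=\omega(\log n)$, and the case of dense position matrices with large entries in growing dimension.

# Appendix

## A Number Fields with Small Representatives

Section A.1 constructs the fields. Section A.2 bounds their covering radii and proves Lemma 4.1.

### A.1 Towers with a Prescribed Prime

For a pro-2 group $G$, let $\mathrm{gen}(G)$ and $\mathrm{rel}(G)$ be its generator and relation ranks. We use three classical results; see [Koc02].

**Fact A.1.**

1. (Golod–Shafarevich.) A nontrivial finite 2-group satisfies $\mathrm{rel}(G)>\mathrm{gen}(G)^2/4$.
2. (Shafarevich.) Let $G$ be the Galois group of the maximal pro-2 extension of a real quadratic field that is unramified at all finite and infinite places. Then $G$ is finitely generated, and $\mathrm{rel}(G)\le\mathrm{gen}(G)+2$.
3. Imposing one more relation lowers $\mathrm{gen}$ by at most one and raises $\mathrm{rel}-\mathrm{gen}$ by at most one.

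**Lemma A.2** (Bounded root discriminant). *There is an absolute constant $\rho$ with the following property. For every prime $p$ and every power of two $\nu\ge2$, some totally real field of degree $\nu$ has discriminant at most $\rho^\nu$ and a prime ideal of norm $p$.*

*Proof.* Fix coprime integers $D_1,D_2$, each a product of ten distinct primes congruent to $1$ modulo $4$. By multiplicativity, the Kronecker symbols of $D_1$, $D_2$ and $D_1D_2$ at $p$ cannot all be $-1$. So for one of these three integers $D$, the field $F_0=\mathbb Q(\sqrt D)$ has a prime ideal $\mathfrak p$ of norm $p$.

Let $G$ be the group of Fact A.1(2) for $F_0$. By genus theory, adjoining the square roots of the prime factors of $D$ gives a totally real unramified extension of $F_0$. Hence $\mathrm{gen}(G)\ge9$.

Let $G'$ be the quotient of $G$ by the closed normal subgroup generated by a Frobenius element at $\mathfrak p$. Then $\mathrm{gen}(G')\ge8$, and
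$$\mathrm{rel}(G')\le\mathrm{gen}(G')+3\le\mathrm{gen}(G')^2/4.$$
So $G'$ is infinite.

An infinite pro-2 group has an open subgroup of every 2-power index. Take one of index $\nu/2$. Its fixed field has degree $\nu$ and is everywhere unramified over $F_0$. It is therefore totally real, with discriminant $D^{\nu/2}$. The prime $\mathfrak p$ splits completely in it, so it has a prime ideal of norm $p$. Set $\rho=\sqrt{D_1D_2}$. ∎

### A.2 Covering Radius

The next proof uses the Poisson summation argument behind Frolov's cubature [Fro76].

**Lemma A.3** (Covering radius of an ideal). *There is an absolute constant $C_2$ with the following property. In a totally real field of degree $\nu$ and discriminant $\Delta$, every nonzero fractional ideal $I$ has covering radius at most $s:=C_2(\mathrm N(I)\Delta)^{1/\nu}$.*

*Proof.* Fix a smooth function $\varphi$ supported on $[-1,1]$ with integral one. There is $c\ge1$ with $|\widehat\varphi(t)|\le c(1+|t|)^{-3}$. Put $C_2=4c$ and $\mathcal L=I/s$.

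The dual lattice of $I$ is a fractional ideal of norm $1/(\mathrm N(I)\Delta)$. Hence every nonzero $\xi\in\mathcal L^\vee$ satisfies $\prod_r|\xi_r|\ge C_2^\nu$. In particular, each half-open unit cube contains at most one point of $\mathcal L^\vee$. Summing over the cubes of the integer grid gives
$$\sum_{0\ne\xi\in\mathcal L^\vee}\prod_r|\widehat\varphi(\xi_r)|\le\Big(\frac c{C_2}\Big)^\nu\sum_{\xi\in\mathcal L^\vee}\prod_r(1+|\xi_r|)^{-2}\le\Big(\frac14\cdot2\sum_{l\ge1}l^{-2}\Big)^\nu<1.$$
The term $\xi=0$ equals one. By Poisson summation, $\sum_{v\in\mathcal L}\prod_r\varphi(v_r-x_r)$ is nonzero for every $x\in\mathbb R^\nu$. So every $x$ is within $\ell_\infty$ distance one of $\mathcal L$. ∎

*Proof of Lemma 4.1.* Apply Lemma A.2 with the power of two $\nu\in(\log p,2\log p]$. Let $\pi$ be reduction modulo the prime ideal of norm $p$. By Lemma A.3, $\ker\pi$ has covering radius at most $C_2p^{1/\nu}\rho\le2C_2\rho$. The fractional ideal $\mathcal O^\vee$ has norm $1/\Delta$, so its covering radius is at most $C_2$. Take $C_0=\lceil2C_2\rho\rceil$. ∎

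## B Hardness

Section B.1 encodes blocks of bits as integers. Section B.2 proves Theorem 6.2.

### B.1 Encoding Blocks

A *$(k,b,h)$-code* consists of maps $\alpha,\beta:\{0,1\}^b\to[2^h]^{w_0}$ and a set $\mathcal V\subseteq[2^h]$. Here $w_0$ is the absolute constant supplied by the next lemma. For all $x_1,\dots,x_k,y_1,\dots,y_k\in\{0,1\}^b$, the *value* $\sum_s\langle\alpha(x_s),\beta(y_s)\rangle$ must be less than $2^h$. It must lie in $\mathcal V$ exactly when $\sum_s\langle x_s,y_s\rangle=0$.

**Lemma B.1** (Lemma 3.1 in [SXY26]). *For some absolute constant $w_0$, every sufficiently large $k$ and every $b\ge1$, there is a $(k,b,h)$-code with $h=O(b\sqrt k\log k)$. The implied constant is absolute.*

We make this constructive using Chinese remaindering, as in [Che20].

**Lemma B.2** (Efficient codes). *For fixed large $k$ and $b=o(\log n)$, such a code can be constructed in time $n^{o(1)}$, with a larger absolute constant.*

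*Proof.* For $b_0=\min\{b,\lceil\log\log\log n\rceil\}$, exhaustive search takes time $2^{O(b_02^{b_0})}=n^{o(1)}$.

Suppose that we have a $(k,b',h')$-code, where we may assume $h'\ge b'+\log(kw_0)$. For $\ell\le2^{b'}$, choose $\ell$ distinct primes between $2^{h'}$ and $2^{O(h')}$. Encode $\ell b'$ bits by the vector whose residue modulo the $l$-th prime is the old encoding of the $l$-th group of $b'$ bits.

Each old value is smaller than its prime, so it equals the corresponding residue of the new value. Let the new set $\mathcal V$ consist of the numbers all of whose residues lie in the old set. This is a $(k,\ell b',O(\ell h'))$-code.

Take $\ell=\min\{2^{b'},\lceil b/b'\rceil\}$ in each round. After at most three rounds, the block length lies in $[b,2b]$, and we pad inputs with zeros. Each round loses an absolute constant factor. All tables have size $2^{O(b)}=n^{o(1)}$. ∎

### B.2 Proof of Theorem 6.2

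Suppose that there is an $O(n^{2-q})$-time algorithm, with $q<1/2$. Repetition and medians make its failure probability negligible. Fix any $c$, and consider an instance with $n$ vectors $x_i$ and $n-1$ vectors $y_j$ in $\{0,1\}^{c\log n}$. The hypotheses on $B$ and $\Lambda$ imply $d\to\infty$.

**Step 1: Reduce to exact matches.** For a constant $k$ chosen below, put
$$G=\Big\lfloor\min\Big\{\frac{d-1}{(kw_0+1)^2+1},\ \frac{c\log n}{k}\Big\}\Big\rfloor,\qquad b=\Big\lceil\frac{c\log n}{kG}\Big\rceil.$$
Then $G=\Theta(d)$, $b=\Theta((\log n)/d)$ and $Gkb\le2c\log n$. Pad each vector with zeros, and split it into $G$ groups of $k$ blocks of $b$ bits. Let $v_g(i,j)$ be the value of group $g$ under the code of Lemma B.2.

For $t\in\mathcal V^G$, define
$$\Delta_{ij}=\sum_g(v_g(i,j)-t_g)^2.$$
An orthogonal pair exists if and only if $\Delta_{ij}=0$ for some $t,i,j$. The number of choices of $t$ is at most $2^{hG}=n^{O(c\log k/\sqrt k)}$. Choose $k$ so that this is at most $n^{q/2}$. From now on, fix $t$.

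**Step 2: Count matches using exponential sums.** Let $L$ be a power of two in $[3\log n,6\log n]$, and define
$$\Phi(z)=\prod_{r=1}^L\frac{z-e^{-r/L}}{1-e^{-r/L}}=\sum_{l=0}^L\gamma_lz^l.$$
Since $1-e^{-r/L}\ge r/(2L)$, we have $\sum_l|\gamma_l|\le(4e)^L\le n^{21}$.

The function $e^{-4\Delta}\Phi(e^{-\Delta/L})$ equals one at $\Delta=0$ and vanishes at $\Delta=1,\dots,L$. For $\Delta>L$, its absolute value is at most $e^{-4L}(4e)^L\le n^{-3}$.

Put $Z(\lambda)=\sum_{i,j}e^{-\lambda\Delta_{ij}}$. Then $\sum_l\gamma_lZ(4+l/L)$ is within $1/n$ of the number of pairs with $\Delta_{ij}=0$. It therefore suffices to compute each $Z(4+l/L)$ within $n^{-22}$.

**Step 3: Read $Z(\lambda)$ from a gradient.** Choose a dyadic number $T'$ with $O(\log n)$ bits such that $T=GT'\in[26\ln n,27\ln n]$. Each expression $\lambda(v_g-t_g)^2+T'$ is an inner product of a vector depending on $i$ and a vector depending on $j$. These vectors have dimension $(kw_0+1)^2+1$ and entries of size $2^{O(b)}$.

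Concatenate them over all groups. Multiply the keys by a power of two $2^a=\Theta(\sqrt d)$, and multiply the queries by $-d2^{-a}$. Add one zero key, called the dummy. Padding with zeros gives $Q,K\in\mathbb R^{n\times d}$ whose last columns vanish. With $W_t=I$, the scores are $-\lambda\Delta_{ij}-T$ for the real keys and zero for the dummy. For large $n$, all entries are at most
$$\sqrt d\,2^{O((\log n)/d)}\le B,$$
because $\log(2+B^2/d)=\omega((\log n)/d)$ and $d=O(\log n)$.

Let $u$ be the indicator vector of the real keys. Complete the instance as follows.

- Obtain $A_1$ from $Q$ by replacing its last column with $\mathbf 1$.
- Obtain $A_2$ from $K$ by replacing its last column with $u$.
- Set $X_1=X_2=\operatorname{diag}(1,\dots,1,0)$ and $Y=I$.
- Let the first columns of $A_3$ and $E$ be $u$ and $-\mathbf 1$, and let their other columns be zero.

In row $i$, the softmax mass on the real keys is
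$$p_i=\frac{\zeta_i}{1+\zeta_i},\qquad\text{where }\ \zeta_i=e^{-T}\sum_je^{-\lambda\Delta_{ij}}\le ne^{-T}.$$
In (2), let $a$ and $b$ be the last coordinate, and let $a'$ and $b'$ be the first. This gradient entry equals
$$\frac1d\sum_i(p_i+1)(p_i-p_i^2)=\frac1d\sum_i(p_i-p_i^3).$$
Since $|p_i-p_i^3-\zeta_i|\le2\zeta_i^2$, multiplying the computed entry by $de^T$ gives $Z(\lambda)$ with error at most
$$2n^3e^{-T}+de^Tn^{-60}\le n^{-22}.$$

The reduction makes $\widetilde O(n^{q/2})$ calls, each on an instance built in time $n^{1+o(1)}$. It thus solves Orthogonal Vectors in time $\widetilde O(n^{2-q/2})$ for every constant $c$, contradicting OVH. ∎
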